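\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\cnt}{\texttt{count}}
\newcommand{\watch}{\texttt{watchers}}
\newcommand{\load}{\texttt{load}}
\newcommand{\Alg}{\textnormal{\textsc{MaxScoreOrdering}}}

\title{Bloom Filters with Private Probes\\ Applied to the Minimum Degree Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fahrbach, Miller, Peng, Sawlani, Wang, and Xu showed how to compute a
$(1+\epsilon)$-approximate greedy minimum degree ordering of an $n\times n$
positive definite matrix with $m$ nonzeros in $O(m\log^5 n\,\epsilon^{-2})$ time.
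Much of their proof goes into keeping the pivots independent of a sketch that
estimates the degrees. We give a short, self-contained proof in which the pivots
are allowed to depend on the sketch. Each vertex counts the empty cells in its own
random sample of a Bloom filter of its neighborhood, and the algorithm always
eliminates a vertex with the largest count. This works because the filter is
accurate for all vertex sets at once, and the sample of a vertex has no effect on
the run until that vertex is eliminated. For $0<\epsilon\le1$, the algorithm is
correct with high probability and takes expected time
$O(m\log^4 n\,\epsilon^{-2})$.
\end{abstract}

\section{Introduction}

A randomized data structure is usually analyzed for a sequence of updates that is
fixed in advance. A greedy algorithm breaks this assumption, since it chooses each
update by looking at the previous answers. The minimum degree heuristic for sparse
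Gaussian elimination~\cite{GL89} is a natural test case. It repeatedly picks a
vertex of smallest degree, joins its neighbors into a clique, and deletes it. The
degrees are expensive to maintain exactly, and any random estimate of them
influences every later graph.

Fahrbach, Miller, Peng, Sawlani, Wang, and Xu~\cite{FMP} overcame this obstacle.
They find an ordering in which every pivot has degree within a factor
$1+\epsilon$ of the current minimum in $O(m\log^5 n\,\epsilon^{-2})$ time, where the
time is expected and the output is correct with high probability
\cite[Theorems 1.2 and 5.1]{FMP}. They maintain min-hash sketches, but use them only
to propose candidates. The pivot is chosen by a second degree estimator, based on
local sampling, whose outputs are perturbed by exponential random variables. To
limit the calls to this estimator, they generate the perturbations implicitly
through order statistics, trim the candidates, and charge each call to a pivot. We
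know of no other proof of the theorem.

\paragraph{Main Results.}
We prove the same theorem with a plain greedy algorithm, and save a logarithmic
factor in the expected time.

\begin{theorem}\label{thm:main}
Let $A$ be a symmetric $n\times n$ matrix with nonzero diagonal (for example, a
positive definite matrix) and $m$ nonzeros, and let $0<\epsilon\le1$. There is a
randomized algorithm that runs in expected time $O(m\log^4 n\,\epsilon^{-2})$ and,
with high probability, outputs a $(1+\epsilon)$-approximate greedy minimum degree
ordering of the graph of $A$. The same guarantee on the output can be obtained in
worst-case time $O(m\log^5 n\,\epsilon^{-2})$.
\end{theorem}

\paragraph{Techniques.}
The algorithm keeps one integer score per vertex and pivots a vertex of maximum
score. There is no second estimator, perturbation, or candidate list, and the
scores are maintained with counters. A union bound handles the randomness that the
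vertices share. The randomness that belongs to a single vertex $v$ is handled by
comparison with the run in which $v$ is never chosen, and this one comparison
serves for both correctness and running time. The argument is specific to the
greedy rule: we make no claim about an adversary who reads the scores and then
pivots arbitrarily. Apart from standard dictionaries, the only result we import is
a Chernoff bound.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation and credits earlier ideas.
Section~\ref{sec:overview} presents the algorithm. Section~\ref{sec:correct} proves
that it is correct, and Section~\ref{sec:time} bounds its running time.

\section{Preliminaries}\label{sec:prelim}

We work on a unit-cost RAM that can draw a uniform, Bernoulli, or geometric random
variable in constant time. ``With high probability'' means with probability at
least $1-n^{-a}$ for any prescribed constant $a$. We use the following form of the
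Chernoff bound, which is immediate from Bernstein's inequality~\cite{BLM13}. If $Y$
is a sum of independent $[0,1]$-valued random variables, $\E Y\le\mu$, and
$0\le t\le\mu$, then
\begin{equation}\label{eq:chernoff}
  \Pr\bigl[\,|Y-\E Y|\ge t\,\bigr]\le 2\exp\bigl(-t^2/(3\mu)\bigr).
\end{equation}

\subsection{Fill Graphs and Minimum Degree Orderings}

The graph $G=(V,E)$ of $A$ has an edge $uv$ whenever $u\ne v$ and $A_{uv}\neq0$.
Thus $|V|+|E|\le m$. To \emph{pivot} (or eliminate) $u$ is to make its neighbors
pairwise adjacent and then delete $u$. The graph left after some pivots is the
\emph{fill graph}. We write $\deg(v)$ and $N[v]$ for the degree and the closed
neighborhood of $v$ in the current fill graph, so $|N[v]|=\deg(v)+1$.

\begin{definition}[\cite{FMP}]
An ordering of $V$ is a \emph{$(1+\epsilon)$-approximate greedy minimum degree
ordering} if, when the vertices are pivoted in this order, each pivot $u$ satisfies
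$\deg(u)\le(1+\epsilon)\deg(v)$ for every vertex $v$ remaining at that step.
\end{definition}

We assume $n\ge2$ and $\epsilon\ge1/n$. This loses nothing, since $\epsilon=1/n$
already forces every pivot to have minimum degree.

\subsection{Representing Fill Graphs by Bags}\label{sec:bags}

We store the fill graph as a collection of cliques, called \emph{bags}. Initially
there is a bag $\{v\}$ for each vertex and a bag $\{u,v\}$ for each edge, each of
\emph{weight} one. To pivot $u$, first delete $u$ from all bags that contain it.
Then merge these bags by transferring their vertices into the heaviest one,
discarding duplicates, and adding up the weights. The merged bag is exactly the
former neighborhood of $u$. By induction, between pivots we have
\begin{equation}\label{eq:union}
  N[v]=\bigcup_{\text{bags }K\ni v}K\qquad\text{for every remaining vertex }v.
\end{equation}

A \emph{move} is the insertion or deletion of one vertex in one bag, and we count
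the insertions that build the initial bags as moves. All ties and orders of
processing here follow a fixed rule, so the sequence of pivots determines the
sequence of moves.

\begin{lemma}\label{lem:moves}
Every sequence of pivots causes at most $M=4m(1+\log_2m)$ moves.
\end{lemma}

\begin{proof}
A bag of weight $\omega$ is formed from $\omega$ initial bags and has at most
$2\omega$ vertices. When it is merged into a bag at least as heavy, charge two
insertions to each of these initial bags. They now belong to a bag of weight at
least $2\omega$, so each initial bag is charged at most $\log_2m$ times. The setup
takes at most $2m$ insertions, and deletions do not outnumber insertions.
\end{proof}

\subsection{Related Works}

\paragraph{Minimum Degree Algorithms.}
An exact minimum degree ordering can be found in $O(nm)$ time, and polynomial
improvements on this bound would contradict the strong exponential time
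hypothesis~\cite{CFF21}. The same time bound was recently attained in linear
space~\cite{SKF}. The representation by cliques is classical~\cite{GL89,CFF21}.
Merging small sets into large ones is folklore and is also used in~\cite{FMP}. From
that paper we take the plan of sketching each clique and notifying its members when
its sketch changes.

\paragraph{Counting with Bitmaps.}
Our sketch is a Bloom filter~\cite{Blo70} with counters to support
deletions~\cite{FCAB00}. Estimating the size of a set from the number of empty cells
is the linear counting method of Whang, Vander-Zanden, and Taylor~\cite{WVT90}.
Cells of different densities go back to Flajolet and Martin~\cite{FM85}.

\paragraph{Coping with Adaptivity.}
The closest idea to ours is that of Cherapanamjeri and Nelson~\cite{CN20}, who build
a structure that is accurate on average for every query and read a fresh random
part of it each time. The one-probe membership schemes of~\cite{BMRV02} have a
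similar form. We instead fix one sample per vertex for the whole run, so that it can
be updated incrementally. Treating an input as oblivious until the randomness first
affects the output is also the principle behind sketch switching~\cite{BJWY20}. The
last step of Lemma~\ref{lem:correlation} is the one-variable case of Harris's
inequality~\cite{Har60}.

\section{Overview}\label{sec:overview}

For a sufficiently large constant $C\ge1$, set
\[
  \delta=\epsilon/250,\qquad L=\lceil 2\ln(n/\delta)\rceil,\qquad
  b=\lceil CL/\delta^2\rceil,\qquad k=bL.
\]
Then $L=O(\log n)$ and $k=O(\log^2n\,\epsilon^{-2})$. The \emph{cells} are the
integers $c$ with $k<c\le4kn$, and cell $c$ has \emph{density} $p_c=k/c$. Sums over
$c$ range over cells. Note that
\begin{equation}\label{eq:mass}
  \sum_c p_c\le k\ln(4n)\le kL .
\end{equation}

Every vertex $v$ draws two sets of cells: the set $H(v)$ of cells that it
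\emph{hits}, and the set $P(v)$ of cells that it privately \emph{probes}. Each of
these $2n$ sets contains each cell $c$ with probability $p_c$, and all choices are
independent. For $N\subseteq V$, let $H(N)=\bigcup_{w\in N}H(w)$.

\begin{definition}
A bag $K$ \emph{covers} a cell $c$ if $c\in H(K)$ or $c\le b|K|$. The \emph{score}
of a remaining vertex $v$ is the number of cells in $P(v)$ that are not covered by
any bag containing $v$.
\end{definition}

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
$\Alg(G,\epsilon)$

\underline{Input}: graph $G$, error $\epsilon$.
\qquad \underline{Output}: an elimination ordering.
\begin{enumerate}
\item Draw $H(v)$ and $P(v)$ for every $v\in V$, and build the initial bags.
\item For $t=1$ to $n$: pivot a remaining vertex $u_t$ of maximum score, breaking
ties uniformly at random.
\item Return $(u_1,\dots,u_n)$.
\end{enumerate}
\end{minipage}}
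\caption{The ordering algorithm.}
\end{figure}

To see why a high score indicates a low degree, ignore the clause $c\le b|K|$ for
a moment. By~\eqref{eq:union}, the score then counts the probed cells that $N[v]$
misses. For a fixed neighborhood of size $d$, its expectation is
\[
  f(d)=\sum_c p_c(1-p_c)^d .
\]
This function drops by $\Omega(\epsilon k)$ when $d$ grows by a factor
$1+\epsilon/2$, so it suffices to show that all scores stay within $O(\delta k)$ of
it.

The clause $c\le b|K|$ is there for speed. When a bag starts or stops covering $c$,
we must notify its members who probe $c$. There are about $p_c|K|$ of them, and the
clause ensures that such a change happens only when $p_c|K|\le L$. It has little
effect on the scores, because a typical set of size $|K|$ hits almost all denser
cells anyway.

\section{Estimating Fill Degrees from Uncovered Cells}\label{sec:correct}

\begin{theorem}\label{thm:correct}
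With high probability, \Alg{} outputs a $(1+\epsilon)$-approximate greedy minimum
degree ordering.
\end{theorem}

\subsection{The Shared Randomness}

Let $s(v)$ be the size of the largest bag containing $v$. By~\eqref{eq:union}, we
have $1\le s(v)\le|N[v]|$, and the cells not covered by any bag containing $v$ are
those with $c>b\,s(v)$ and $c\notin H(N[v])$. Their total density is
$F(N[v],s(v))$, where
\[
  F(N,s)=\sum_{c>bs}p_c\,\one[c\notin H(N)].
\]
The next lemma holds for all sets simultaneously, so it does not matter that the
neighborhoods depend on $H$.

\begin{lemma}\label{lem:allsets}
With high probability, $|F(N,s)-f(|N|)|\le2\delta k$ for all $N\subseteq V$ and all
integers $1\le s\le|N|$.
\end{lemma}

\begin{proof}
Fix $N$ and $s$, and write $d=|N|$, $F=F(N,s)$, $x_c=dp_c=kd/c$, and
$I_c=\one[c\notin H(N)]$. The $I_c$ are independent, and
$\E I_c=(1-p_c)^d\le e^{-x_c}$. Every cell $c\le bs$ has $x_c\ge L$. Using
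\eqref{eq:mass} and $Le^{-L}\le e^{-L/2}\le\delta$, we get
\[
  0\le f(d)-\E F=\sum_{c\le bs}p_c\,\E I_c\le kLe^{-L}\le\delta k .
\]

It remains to show that $F$ is concentrated. Let $|\lambda|\le1/2$. From
$e^y\le1+y+\frac12y^2e^{|y|}$ we obtain
\[
  \E\,e^{\lambda x_cI_c}\le1+\lambda x_c\,\E I_c+\lambda^2g(x_c),
  \qquad\text{where }
  g(x)=\tfrac12x^2e^{-x/2}\le\min\bigl\{\tfrac32,\tfrac12x^2\bigr\}.
\]
Splitting the sum at $c=kd$ gives
$\sum_cg(x_c)\le\frac32kd+\frac12(kd)^2\sum_{c>kd}c^{-2}\le2kd$. Since
$dF=\sum_{c>bs}x_cI_c$ and $1+z\le e^z$, it follows that
$\E\,e^{\lambda d(F-\E F)}\le e^{2\lambda^2kd}$. Markov's inequality with
$\lambda=\pm\delta/4$ yields
\[
  \Pr\bigl[\,|F-\E F|\ge\delta k\,\bigr]\le2e^{-\delta^2kd/8}\le2n^{-2Cd},
\]
where we used $\delta^2k\ge CL^2$, $L\ge8$, and $L\ge2\ln n$. There are at most
$n^{2d}$ pairs $(N,s)$ with $|N|=d$. A union bound over these pairs and over $d$
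gives failure probability at most $2n^{3-2C}$.
\end{proof}

\subsection{The Private Randomness}

For the analysis, we break the tie at step $t$ by a uniformly random order
$\sigma_t$ of $V$, drawn independently in advance. Say that $v$ \emph{leads} at
step $t$ if it comes first among the remaining vertices when they are sorted by
decreasing score and then by $\sigma_t$.

The \emph{$v$-sparing run} uses the same $H$, $P$, and $\sigma$ as the true run,
but always pivots the first remaining vertex other than $v$. It stops at the start
of step $n$, when only $v$ is left.

\begin{lemma}\label{lem:sparing}
Fix $v$, and let $\tau$ be the first step at which $v$ leads in the $v$-sparing run.
\begin{enumerate}
\item[(a)] The pivots and moves of the $v$-sparing run do not depend on $P(v)$.
\item[(b)] The true run agrees with it up to the start of step $\tau$, and then
pivots $v$.
\item[(c)] Adding a cell to $P(v)$ cannot increase $\tau$.
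\end{enumerate}
\end{lemma}

\begin{proof}
The score of $w\neq v$ is determined by the bags, $H$, and $P(w)$, so (a) follows
by induction on the steps. The two runs make the same choice whenever $v$ does not
lead, which gives (b). Finally, by (a), adding a cell to $P(v)$ changes nothing in
the $v$-sparing run except the scores of $v$, and these cannot decrease. This
gives~(c).
\end{proof}

\begin{lemma}\label{lem:private}
With high probability, $|\score(v)-F(N[v],s(v))|\le\delta k$ for every remaining
vertex $v$ at the start of every step.
\end{lemma}

\begin{proof}
Fix $v$ and condition on all randomness except $P(v)$. By
Lemma~\ref{lem:sparing}(a), this fixes the bags throughout the $v$-sparing run. At
each step of that run, $\score(v)$ is therefore a sum of independent Bernoulli
variables with mean $F(N[v],s(v))\le kL$. By~\eqref{eq:chernoff}, it deviates from
this mean by $\delta k$ or more with probability at most
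$2e^{-\delta^2b/3}\le2n^{-2C/3}$. Take a union bound over the $n$ vertices and the
$n$ steps. By Lemma~\ref{lem:sparing}(b), each step of the true run that begins
with $v$ remaining begins in the same state as in the $v$-sparing run.
\end{proof}

\subsection{Analysis of the Approximation}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
By Lemmas~\ref{lem:allsets} and~\ref{lem:private}, with high probability every
score is within $3\delta k$ of $f(|N[v]|)$ at the start of every step. Assume this,
and suppose that at some step $\deg(u)>(1+\epsilon)\deg(v)$. We show that $u$ is
not the pivot.

Let $d=|N[v]|$ and $d'=|N[u]|$. Degrees are integers, so
$d'-d\ge\max\{1,\epsilon(d-1)\}\ge\epsilon d/2$. All terms of
\[
  f(d)-f(d')=\sum_c p_c\cdot(1-p_c)^d\cdot\bigl(1-(1-p_c)^{d'-d}\bigr)
\]
are nonnegative. The $2kd$ cells with $2kd<c\le4kd$ have
$\frac1{4d}\le p_c\le\frac1{2d}$. For each of them, the three factors are at least
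$\frac1{4d}$, $\frac12$, and $1-e^{-\epsilon/8}\ge\frac{\epsilon}{10}$. Hence
$f(d)-f(d')\ge\epsilon k/40>6\delta k$, and so $\score(v)>\score(u)$.
\end{proof}

\section{Maintaining Scores Under Pivots}\label{sec:time}

\begin{theorem}\label{thm:time}
\Alg{} can be implemented in expected time $O(m\log^4n\,\epsilon^{-2})$.
\end{theorem}

We keep the following data.
\begin{itemize}
\item $\cnt[K,c]=|\{w\in K:c\in H(w)\}|+\one[c\le b|K|]$. This is positive exactly
when $K$ covers $c$.
\item $\watch[K,c]$ is a linked list of the vertices $v\in K$ with $c\in P(v)$.
\item $\load[v,c]$, for $c\in P(v)$, is the number of bags that contain $v$ and
cover $c$. The score of $v$ is the number of its loads that are zero, and we adjust
it whenever a load reaches or leaves zero.
\end{itemize}
We also list the vertices of each bag and the bags of each vertex. Entries and list
nodes are created on demand and located by hashing, in expected amortized constant
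time. Figure~\ref{fig:move} shows how a move updates the data.

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.93\linewidth}
$\textsc{Insert}(w,K)$

\underline{Input}: a bag $K$ of size $s$ and a vertex $w\notin K$.
\begin{enumerate}
\item Increment $\cnt[K,c]$ for each $c\in H(w)$, and then for each cell
$bs<c\le b(s+1)$. Whenever a count leaves zero, \emph{notify} each
$v\in\watch[K,c]$ by incrementing $\load[v,c]$.
\item For each $c\in P(w)$, add $w$ to $\watch[K,c]$, and increment $\load[w,c]$ if
$\cnt[K,c]>0$.
\end{enumerate}
\end{minipage}}
\caption{Inserting a vertex into a bag. A deletion undoes step 2 and then step 1,
notifying the watchers whenever a count reaches zero.}
\label{fig:move}
\end{figure}

A move of $w$ takes time $O(b+|H(w)|+|P(w)|)$, plus $O(1)$ per notification. To
count the notifications, say that a move \emph{toggles} $c$ if it changes whether
its bag covers $c$. Let $T(v,c)$ be the number of moves, over the whole run, that
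move a vertex other than $v$ and toggle $c$ in a bag containing $v$. The total
number of notifications is then
\[
  R=\sum_{v,c}\one[c\in P(v)]\;T(v,c).
\]
The two factors are dependent, but the dependence is in our favor: probing an
extra cell can only make a vertex leave sooner.

\begin{lemma}\label{lem:correlation}
For every vertex $v$ and cell $c$, we have
$\E\bigl[\one[c\in P(v)]\,T(v,c)\bigr]\le p_c\,\E\,T(v,c)$.
\end{lemma}

\begin{proof}
Condition on all randomness except whether $c\in P(v)$. Let $T_1$ and $T_0$ be the
values of $T(v,c)$ when $c\in P(v)$ and when $c\notin P(v)$. Pivoting $v$ begins by
deleting $v$ from all its bags, so $T(v,c)$ counts only moves made before the step
$\tau$ of Lemma~\ref{lem:sparing}. By that lemma, in both cases these moves form a
prefix of the same sequence, and the prefix is no longer when $c\in P(v)$. Thus
$T_1\le T_0$, and $p_cT_1\le p_c\bigl(p_cT_1+(1-p_c)T_0\bigr)$.
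\end{proof}

To bound the cost of one move, let $Z$ be the maximum, over all $w\in V$ and
$1\le s\le n$, of
\[
  |H(w)|,\qquad |P(w)|,\qquad\text{and}\qquad
  W(w,s)=\sum_{c\in H(w),\;c>bs}s\,p_c .
\]

\begin{lemma}\label{lem:Z}
$\E Z\le3kL$.
\end{lemma}

\begin{proof}
There are at most $2n^2$ of these quantities. Each is a sum of at most $4kn$
independent terms in $[0,L]$, since $sp_c\le L$ for $c>bs$. Each has mean at most
$kL$, by~\eqref{eq:mass} and because $\E W(w,s)\le sk^2\sum_{c>bs}c^{-2}\le k^2/b=kL$.
Dividing by $L$ and applying~\eqref{eq:chernoff} with $\mu=t=k$, we get
$\Pr[Z\ge2kL]\le4n^2e^{-k/3}$. As $Z\le4knL$ always and $k\ge24\ln n$, the lemma
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Consider a move of $w$ in a bag that has $s$ other vertices. Its contribution to
$\sum_{v,c}p_cT(v,c)$ is the sum of $sp_c$ over the cells that it toggles, which is
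zero if $s=0$. Every toggled cell has $c>bs$, and either $c\le b(s+1)$ or
$c\in H(w)$. The contribution is therefore at most $bL+W(w,s)\le k+Z$. By
Lemmas~\ref{lem:moves}, \ref{lem:correlation}, and~\ref{lem:Z},
\[
  \E R\le\E\sum_{v,c}p_c\,T(v,c)\le M(k+\E Z)=O(MkL).
\]
The remaining work for the moves is $O(M(b+Z))$, which also has expectation
$O(MkL)$. Since $MkL=O(m\log^4n\,\epsilon^{-2})$, it only remains to account for
choosing the pivots and drawing the sets.

To choose pivots, keep the remaining vertices in buckets indexed by score, each an
unordered array, with a pointer to the top nonempty bucket. Scores are at most $Z$
and change by one at a time, so each change costs $O(1)$ amortized time, with
$O(Z)$ extra time overall. A uniformly random vertex of the top bucket is found in
$O(1)$ time.

To draw $H(v)$ or $P(v)$, treat each of the $O(\log n)$ ranges
$2^jk<c\le2^{j+1}k$ separately. Select its cells independently with probability
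$2^{-j}$ by making geometric jumps, and keep a selected cell $c$ with probability
$2^jp_c$. This takes expected time $O(k)$ per range and $O(nk\log n)$ in total.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first statement combines Theorems~\ref{thm:correct} and~\ref{thm:time}. For the
second, make $O(\log n)$ independent runs, stop each at twice the bound on the
expected time, and return the output of any run that finishes. Each run finishes
with probability at least $1/2$ by Markov's inequality. So with high probability
some run finishes and, by a union bound, no run outputs an invalid ordering.
\end{proof}

\end{document}
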